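\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\newcommand{\Order}{\textbf{Order}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Order and ergodicity conditions in zero-sum games]{Tight conditional bounds for checking order and ergodicity conditions in zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the rewards of a finite zero-sum stochastic game with perfect information vary, its mean payoff vector ranges over the fixed points of the payment-free Shapley operator. Akian, Gaubert and Hochart asked whether one can decide in polynomial time if some fixed point ranks the states according to a given partition into $k\ge 3$ blocks. We show that this is possible for every fixed $k$, and we determine the best exponent under the Strong Exponential Time Hypothesis (SETH). Let $N$ be the number of state-action triples, and disregard factors polynomial in the number of states and in the bit length of the probabilities. For $k\ge4$ and $\eps>0$, time $N^{k-3+\eps}$ suffices, whereas time $N^{k-3-\eps}$ would refute SETH. For one-player games, the same holds with $\lfloor k/2\rfloor-1$ in place of $k-3$. When $k$ is part of the input, the problem is NP-complete. We also show that, under SETH, the base $2$ in the ergodicity test of the same authors is optimal, even for deterministic games.
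\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related work}

Consider a Markov chain on $S=[n]$ with transition matrix $P$, and attach a reward to each state. As the rewards vary, the vector of long-run average rewards ranges over the solutions of $Pw=w$. Two questions about these vectors are easy to answer. Whether they are all constant, meaning that the chain is ergodic, can be read on the graph of $P$. Whether one of them ranks the states in a prescribed way, ties included, is a linear programming problem.

Akian, Gaubert and Hochart~\cite{AGH} raised both questions for zero-sum games. There, the matrix is replaced by the \emph{payment-free Shapley operator}
\begin{equation}\label{e-F}
F_i(w)=\min_{a\in A_i}\max_{b\in B_i}P_i^{ab}w,\qquad i\in S,
\end{equation}
where $A_i$ and $B_i$ are the action spaces of players \MIN\ and \MAX, and the $P_i^{ab}$ are stochastic row vectors. The fixed points of $F$ are the mean payoff vectors that can be obtained by choosing the payments~\cite[Prop.~3.2]{AGH}, and the game is \emph{ergodic} if they are all constant. We assume throughout that the action spaces are finite, and we put $N=\sum_i|A_i||B_i|$.

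It is proved in~\cite[Th.~6.1]{AGH} that ergodicity can be tested in time $O(2^nnN)$. It is also proved there that the existence of a fixed point with prescribed argmin and argmax can be decided in time $O(n^2N)$. The paper ends with the following problem, whose polynomial solvability is left open for every $k\ge3$.

\begin{problem}[\Order]
Given $F$ and an ordered partition $(I_1,\dots,I_k)$ of $S$, is there a fixed point of $F$ which is constant on each block and whose values on $I_1,\dots,I_k$ are strictly increasing?
\end{problem}

We know of no later work on this problem. For deterministic games it is immediate, because the fixed point set is then a union of cells of the braid arrangement; Akian, Gaubert and Vannucci~\cite{AGV} characterized the unions that occur. Le Roux and P\'erez~\cite{LP} studied comparisons between the states of a Markov decision process, but in their setting the probabilities vary and the objective is fixed.

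More is known about ergodicity. A combinatorial criterion for deterministic games goes back to Gurvich and Lebedev~\cite{GL}, and coNP-hardness in the present model is due to Yang and Zhao~\cite{YZ}. The test of~\cite{AGH} was extended to all monotone additively homogeneous maps in~\cite{AGH2}. Lemmens and White~\cite{LW} proved an exponential lower bound for one particular algorithm that detects eigenvectors of such maps. These results leave open whether another method could lower the base $2$.

\subsection{Description of the main results}

Our results are collected in Theorem~\ref{t-main}. Let $L$ bound the bit length of the transition probabilities, which we take to be rational. For fixed $k\ge4$, set $e=k-3$ for two-player games and $e=\lfloor k/2\rfloor-1$ for one-player games. We show that, for every $\eps>0$, Problem \Order\ can be solved in time $(nL)^{O(1)}N^{e+\eps}$, and that it cannot be solved in time $(nL)^{O(1)}N^{e-\eps}$ unless SETH fails. For $k=3$, the time is linear in $N$. For unbounded $k$, the problem is NP-complete, even with one player, two actions per state and no ties.

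The lower bounds are proved in Section~\ref{s-lower}. They rest on the fact that arbitrary min-max functions of $k-3$ variables can be simulated by a game, in spite of the monotonicity of $F$.

Polynomiality for fixed $k$ is not difficult by itself, since one may inspect all the faces of an arrangement of $N$ hyperplanes in dimension $k-2$. There can be of the order of $N^{k-2}$ faces, however, and the main work is to gain the last factor $N$ for two players. Using monotonicity, we eliminate one variable and are left with comparing two min-max formulas of depth three. In Sections~\ref{s-trees} and~\ref{s-algo}, we show that formulas of bounded depth in $N$ affine functions of $D$ variables can be compared in $O(N^{D+\eps})$ operations. Bounds of this order are known for the number of faces of envelopes of $N$ simplices~\cite{PS,Ede}, for the overlay of two such envelopes~\cite{KW}, and for the number of regions of a family of formulas of depth one~\cite{MRZ}. They do not apply directly here, since the graph of a single maximum of $N$ affine functions may need of the order of $N^{\lceil D/2\rceil}$ simplices.

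Section~\ref{s-erg} deals with ergodicity. The base $2$ can be lowered for every fixed bound on the number of actions. For deterministic games, it can be lowered by an amount independent of this bound if and only if SETH fails. Section~\ref{s-ex} gives a small example.

\section{Zero-sum games and ordered partitions}

\subsection{Basic definitions and results}

The game is \emph{deterministic} if every $P_i^{ab}$ is a unit coordinate vector. It has \emph{one player} if every $A_i$ is a singleton. The case in which every $B_i$ is a singleton reduces to this one by considering $w\mapsto -F(-w)$ and reversing the partition. A state $i$ is \emph{absorbing} if $F_i(w)=w_i$ for all $w$.

Algorithms are deterministic and run on a random access machine. Implied constants may depend on the parameters that are declared fixed, such as $k$ and $\eps$.

SETH~\cite{IP} asserts that for every $\eps>0$ there is a width $d$ such that the satisfiability of $d$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\eps)\nu})$. Clauses are assumed nonempty. We shall use the sparsification lemma in the following form.

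\begin{theorem}[Impagliazzo, Paturi, Zane~\cite{IPZ}]\label{t-sparse}
Fix $d$ and $\theta>0$. A $d$-CNF formula in $\nu$ variables can be rewritten, in time $2^{\theta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\theta\nu}$ $d$-CNF formulas in the same variables, each with $O(\nu)$ clauses.
\end{theorem}

\subsection{Equations for the levels}

Let $k\ge2$, and denote by $t_j$ the value of a vector on the block $I_j$. Since $F$ commutes with the addition of constants and with positive scalings, we may impose $t_1=0$ and $t_k=1$. For $i\in I_\ell$, define
\begin{equation}\label{e-phi}
\phi_i^{ab}(t)=\sum_{j=1}^k\Big(\sum_{s\in I_j}(P_i^{ab})_s\Big)t_j-t_\ell,
\qquad \phi_i=\min_{a\in A_i}\max_{b\in B_i}\phi_i^{ab}.
\end{equation}
The $\phi_i^{ab}$ are affine functions of $(t_2,\dots,t_{k-1})$, with coefficients of length $O(nL)$. Problem \Order\ asks whether the $\phi_i$ have a common zero with $t_1<\dots<t_k$.

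A \emph{selection} consists of an action $a_i\in A_i$ for each $i$ and an action $b_{ia}\in B_i$ for each pair $(i,a)$. We have $\max_i|\phi_i(t)|\le\theta$ if and only if some selection satisfies
\begin{equation}\label{e-sel}
\phi_i^{a_ib}(t)\le\theta\quad\text{and}\quad \phi_i^{ab_{ia}}(t)\ge-\theta\qquad\text{for all }i,a,b.
\end{equation}
Let $\Delta_\delta$ be the set of vectors $t$ such that $t_1=0$, $t_k=1$ and $t_{j+1}-t_j\ge\delta$ for all $j<k$.

\begin{lemma}\label{l-gap}
Fix $k\ge3$. One can compute rationals $\delta\in(0,1/k)$ and $\kappa>0$, of length $O(nL)$, for which the following assertions are equivalent:
\begin{enumerate}
\item the answer to Problem \Order\ is positive;
\item the functions $\phi_i$ have a common zero in $\Delta_\delta$;
\item some $t\in\Delta_\delta$ satisfies $\max_i|\phi_i(t)|\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each selection, maximize $\delta'\ge0$ subject to $t\in\Delta_{\delta'}$ and to~\eqref{e-sel} with $\theta=0$. This linear program has $k-1$ variables. By Cramer's rule, a positive optimum is at least $\delta:=2^{-cnL}$, for a large enough constant $c$. Hence (i) implies (ii). Next, for each selection, minimize $\theta\ge0$ subject to $t\in\Delta_\delta$ and to~\eqref{e-sel}. A positive optimum now exceeds $\kappa:=2^{-c'nL}$, for a large enough constant $c'$. Hence (iii) implies (ii). Finally, (ii) implies both (i) and (iii).
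\end{proof}

\section{Lower bounds for prescribed orders}\label{s-lower}

\subsection{Simulating min-max functions}

The next lemma removes the sign restrictions on the coefficients of~\eqref{e-F}. All the transitions are small perturbations of one probability vector, whose contribution cancels when two states are compared.

\begin{lemma}\label{l-sim}
Let $q,H\ge1$ be integers. For $i\in[r]$, let $\psi_i=\min_{a\in A_i}\max_{b\in B_i}f_i^{ab}$, where the $f_i^{ab}$ are affine functions on $\R^q$ whose coefficients, including the constant term, are integers in $[-H,H]$. There is a game with absorbing states $\bot,o_1,\dots,o_q,\top$, with further states $i\in[r]$ having action spaces $A_i,B_i$, and with probabilities of length $O(\log(2qH))$, such that:
\begin{enumerate}
\item for every fixed point $w$ with $w_\bot<w_\top$, there is $\xi\in\R^q$ such that $w_1,\dots,w_r$ are ordered as $\psi_1(\xi),\dots,\psi_r(\xi)$, ties included;
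\item every $\xi\in[-H,H]^q$ arises in this way from a fixed point satisfying
\[
w_\bot<w_{o_1}<\dots<w_{o_q}<w_i<w_\top\qquad\text{for all }i\in[r].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Make the change of variables $\xi_j=3H(4(q+1)y_j-j)$. Given $(i,a,b)$, write $f_i^{ab}(\xi)=\gamma_0+\sum_{j\ge1}\gamma_jy_j$. Then $\sum_{j\ge0}|\gamma_j|\le14q(q+1)H^2=K/(8q)$, where $K=112q^2(q+1)H^2$. Let $P_i^{ab}$ assign the probabilities
\[
\frac12+\frac{\gamma_0}K\ \text{ to }\top,\qquad
\frac1{4q}+\frac{\gamma_j}K\ \text{ to }o_j,\qquad
\frac14-\sum_{j\ge0}\frac{\gamma_j}K\ \text{ to }\bot.
\]
They are positive and sum to one. The first is at least $3/8$ and the last is at least $1/8$. The fixed points with $w_\bot=0$ and $w_\top=1$ are obtained by choosing $y\in\R^q$ freely and setting
\[
w_{o_j}=y_j,\qquad w_i=\frac12+\frac1{4q}\sum_jy_j+\frac{\psi_i(\xi)}K .
\]
This proves (i). If $|\xi_j|\le H$ for all $j$, then $|4(q+1)y_j-j|\le1/3$. Hence $0<y_1<\dots<y_q<1/4$, and so $3/8\le w_i\le7/8$. This proves (ii).
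\end{proof}

\subsection{A fixed number of blocks}

We combine the lemma with the usual splitting of the variables of a formula into groups, as in~\cite{PW}.

\begin{theorem}\label{t-lower}
Assume SETH, and fix $k\ge4$ and $\eps>0$. Problem \Order\ with $k$ blocks cannot be solved in time $(nL)^{O(1)}N^{k-3-\eps}$, even if \MAX\ has at most two actions per state. For one-player games, it cannot be solved in time $(nL)^{O(1)}N^{\lfloor k/2\rfloor-1-\eps}$.
\end{theorem}

\begin{proof}
Let $e=k-3$ or $e=\lfloor k/2\rfloor-1$, according to the case. We may suppose that $\eps<1$. Take a $d$-CNF formula with distinct clauses in $\nu$ variables, where $e$ divides $\nu$. Split the variables into $e$ equal groups, and number the assignments of each group from $1$ to $M=2^{\nu/e}$. For a clause $C$, let $E_C$ be the nonempty set of pairs $(j,s)$ such that assignment $s$ of group $j$ satisfies $C$.

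We shall define functions $\psi_0$ and $\psi_C$ on $\R^q$, with $q=k-3$, having two properties. If they all agree at some point, the formula is satisfiable. If the formula is satisfiable, they all agree at a point of $[-H,H]^q$. Lemma~\ref{l-sim} then shows that the formula is satisfiable if and only if the ordered partition
\[
\{\bot\},\ \{o_1\},\ \dots,\ \{o_q\},\ \{\text{all non-absorbing states}\},\ \{\top\},
\]
which has $k$ blocks, is realized by a fixed point.

\emph{Two players.} Take $H=M$ and
\[
\psi_0=0,\qquad \psi_C(\xi)=\min_{(j,s)\in E_C}\max(\xi_j-s,\,s-\xi_j).
\]
Then $\psi_C(\xi)=0$ if and only if $(j,\xi_j)\in E_C$ for some $j$. Thus a satisfying assignment is a common zero. Conversely, a common zero $\xi$ yields a satisfying assignment, in which the groups with $\xi_j\notin[M]$ are set arbitrarily.

\emph{One player.} Here $q\ge2e-1$. Call the first $2e-1$ variables $\xi_1,\dots,\xi_e$ and $\zeta_1,\dots,\zeta_{e-1}$, and put $\zeta_e=0$. Take $H=4M^2$ and
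\[
f_{j,u}=\zeta_j+2u\xi_j-u^2,\qquad
\psi_0=\max_{j\in[e],\,u\in[2M]}f_{j,u},\qquad
\psi_C=\max_{(j,s)\in E_C}f_{j,2s}.
\]
At any point, $f_{j,u}$ is strictly concave in $u$. So for each $j$ there is at most one $s$ with $f_{j,2s}=\psi_0$, since two values $s\ne s'$ would give $f_{j,s+s'}>\psi_0$. If $\psi_C=\psi_0$ for all $C$, these values of $s$ form a partial assignment that satisfies every clause. Conversely, let $(s_1,\dots,s_e)$ be a satisfying assignment. Put $\xi_j=2s_j$ and $\zeta_j=4s_e^2-4s_j^2$. Then $f_{j,u}=4s_e^2-(u-2s_j)^2$, and all the functions take the value $4s_e^2$.

In both cases, $n$ and $L$ are polynomial in $\nu$, and $N\le\nu^{O(1)}M$. An algorithm running in time $(nL)^{O(1)}N^{e-\eps}$ would therefore decide satisfiability in time $\nu^{O(1)}2^{(1-\eps/e)\nu}$, for every $d$, contradicting SETH.

When $e\ge2$, this bound covers the cost of writing down the game. When $e=1$, we supply the entries of the game as the algorithm reads them. Each entry is computable in time $\nu^{O(1)}$ if we index the actions of $C$ by $[e]\times[M]$, replacing the pairs outside $E_C$ by a fixed element of $E_C$.
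\end{proof}

\subsection{An unbounded number of blocks}

\begin{theorem}\label{t-np}
Problem \Order\ is NP-complete. It remains so for one-player games with at most two actions per state and probabilities of length $O(\log n)$, all the blocks being singletons.
\end{theorem}

\begin{proof}
A selection is a certificate: the solvability of~\eqref{e-sel} with $\theta=0$ and $t_1<\dots<t_k$ can be checked by linear programming.

For hardness, take a $3$-CNF formula with $\nu$ variables and $\mu$ clauses. View the literals $\ell_{i1},\ell_{i2},\ell_{i3}$ of clause $i$ as linear forms $\pm\xi_j$. With additional variables $\zeta_1,\dots,\zeta_\mu$, put
\[
g_{2i-1}=\max(\ell_{i1},\zeta_i),\qquad g_{2i}=\max(\ell_{i2}-\zeta_i,\ \ell_{i3}-\zeta_i).
\]
If all these functions are positive at a point, each clause has a positive literal there, and the formula is satisfiable. Conversely, encode a satisfying assignment by $\xi_j=\pm2$, and take $\zeta_i=-3$ if $\ell_{i1}$ is true and $\zeta_i=1$ otherwise. Then all the $g_j$ lie in $[1,5]$. It remains to apply Lemma~\ref{l-sim}, with $q=\nu+\mu$ and $H=12\mu$, to the $4\mu$ functions in the chain
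\[
6<6+g_1<12<12+g_2<\dots<12\mu<12\mu+g_{2\mu},
\]
and to prescribe the corresponding total order of the states.
\end{proof}

\section{Subdivisions induced by min-max trees}\label{s-trees}

In this section, we fix a dimension $D\ge1$, a full-dimensional simplex $\Delta\subset\R^D$ and an integer $\rho\ge\max(2,D)$. Points are compared in the lexicographic order, to which the words \emph{lower} and \emph{upper} refer.

\subsection{Types and faces}

A \emph{tree of height $h$} is a complete $\rho$-ary tree with $\rho^h$ leaves, in which each leaf $p$ carries an affine function $f_p$ and each inner node carries an operation, $\min$ or $\max$. Every node $g$ thus computes a continuous function $u_g$. One value \emph{beats} another if it is strictly smaller, for the operation $\min$, or strictly larger, for the operation $\max$.

A \emph{forest} is a finite set of trees of equal height. It is \emph{generic} if the following holds for every acyclic graph on its leaves and every set of facets of $\Delta$: whenever the equations $f_p=f_{p'}$ of the edges and the equations of the facets have a common solution, their linear parts are independent. Genericity passes to forests of disjoint subtrees, and to the restriction to a facet of $\Delta$. It implies that at most $D+1$ leaves take a common value at any point.

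A child $c$ of $g$ is \emph{active} at $y$ if $u_c(y)=u_g(y)$, and $g$ is \emph{tied} if it has several active children. The \emph{type} of $y\in\Delta$ is the set consisting of all the active nodes and of the facets containing $y$. A \emph{face} $\sigma$ is a nonempty set formed by all the points of one type, denoted by $\omega(\sigma)$. Faces of dimension $0$ and $1$ are \emph{vertices} and \emph{edges}.

A set $\omega$ of non-root nodes and facets is \emph{admissible} if it contains a child of every inner node. Its \emph{excess} is $|\omega|$ minus the number of inner nodes. Given such a set, choose for each inner node a child in $\omega$, and let $\lambda(g)$ be the leaf reached from $g$ by following the chosen children. The \emph{constraint} of a child $c$ of $g$ that was not chosen is the inequality stating that $f_{\lambda(g)}$ beats or equals $f_{\lambda(c)}$, for the operation of $g$. The constraint of a facet is the corresponding inequality of $\Delta$.

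\begin{lemma}\label{l-faces}
In a generic forest, every face $\sigma$ is a relatively open polytope, whose codimension is the excess of $\omega(\sigma)$ and on which all the $u_g$ are affine. Its closure consists of the points whose type contains $\omega(\sigma)$. Every admissible subset of a type is a type.
\end{lemma}

\begin{proof}
By induction from the leaves, a point has a type containing $\omega$ if and only if it satisfies all the constraints, with equality for those indexed by $\omega$. In that case $u_g=f_{\lambda(g)}$ at this point for all $g$, and the other elements of its type are given by the other tight constraints.

The pairs $\{\lambda(g),\lambda(c)\}$ form an acyclic graph, because those created at $g$ form a star whose vertices lie under distinct children of $g$. The equations of a face are therefore independent, and the first two assertions follow. For the last one, let $\omega'\subset\omega(\sigma)$ be admissible, and choose the children in $\omega'$. By independence, a small displacement from $\sigma$ makes the constraints of $\omega(\sigma)\setminus\omega'$ strict and preserves the other equations.
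\end{proof}

The faces thus form a polytopal subdivision of $\Delta$. The type of a vertex has at most $3^D$ admissible subsets, so there are at most $3^D$ times as many faces as vertices.

\subsection{Counting the vertices}

Let $V_h$ be the largest number of vertices of a generic forest of at most $D$ trees of height $h$. Thus $V_0=D+1$. The proof below adapts the deletion and reinsertion argument of Edelsbrunner, Seidel and Sharir~\cite{ESS}; see also~\cite{AS}. What makes the induction close is that, on each face, the trees containing a tie are left out of the comparisons.

\begin{theorem}\label{t-count}
We have $V_{h+1}\le C\rho^D(\log\rho)^DV_h$, where $C$ depends only on $D$. Consequently, for every $\eps>0$ and every large enough $\rho$, we have $V_h\le(D+1)\rho^{h(D+\eps)}$ for all $h$.
\end{theorem}

\begin{proof}
The letter $C$ stands for various constants depending only on $D$. We identify a tree with its root. Let $R$ be a generic forest of $M\ge D$ trees of height $h$. Suppose that each tree has one of $D(D+1)$ colours, and that each colour comes with an operation, $\min$ or $\max$.

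For a face $\sigma$ of $R$, let $U(\sigma)$ be the set of trees containing a node tied on $\sigma$. By Lemma~\ref{l-faces}, $|U(\sigma)|\le D-\dim\sigma$. For $Q\subset R\setminus U(\sigma)$, let $\sigma[Q]$ be the set of points of $\sigma$ at which every tree of $Q$ beats all the other trees of its colour in $R\setminus U(\sigma)$. This set is convex and open in $\sigma$. If it is nonempty, we call $(\sigma,Q)$ a \emph{marked face}; in that case $Q$ has at most one tree of each colour. Let $X_j(R)$ be the number of marked faces with $\dim\sigma=j$, and let $Y_j(R)$ count those that also satisfy $|Q|\le j$.

\emph{Step 1: $X_j(R)\le CY_j(R)$.}
Let $(\sigma,Q)$ be a marked face of dimension $j$, and let $y$ be the lowest point of
\[
\overline{\sigma[Q]}=\overline\sigma\cap\bigcap_{c\in Q}\overline{\sigma[\{c\}]}.
\]
The sets $\overline{\sigma[\{c\}]}$ contain $y$. Together with the convex set of points of $\overline\sigma$ lower than $y$, they have empty intersection. By Helly's theorem, there is $Q'\subset Q$ with $|Q'|\le j$ such that $y$ is also the lowest point of $\overline{\sigma[Q']}$.

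The marked face $(\sigma,Q')$ determines $y$. Each tree of $Q$ attains at $y$ the best value of its colour in $R\setminus U(\sigma)$, and by genericity at most $D+1$ trees attain that value. So at most $(D+2)^{D(D+1)}$ sets $Q$ lead to the same pair $(\sigma,Q')$.

\emph{Step 2: for $j\ge1$ and $M>D$,}
\begin{equation}\label{e-rec}
(M-D)\,Y_j(R)\le\sum_{c\in R}Y_j(R\setminus\{c\})+D\,X_{j-1}(R).
\end{equation}
Consider the triples $(\sigma,Q,c)$ such that $(\sigma,Q)$ is counted by $Y_j(R)$ and $c\in R\setminus(U(\sigma)\cup Q)$. Since $|U(\sigma)|+|Q|\le D$, there are at least $(M-D)Y_j(R)$ of them. For such a triple, let $\sigma'$ be the face of $R\setminus\{c\}$ containing $\sigma$. It has dimension $j$, and $U(\sigma')=U(\sigma)$. The set $\sigma'[Q]$, taken in $R\setminus\{c\}$, contains $\sigma[Q]$. Hence $(\sigma',Q)$ is counted by $Y_j(R\setminus\{c\})$.

Now fix $c$ and $(\sigma',Q)$, and suppose that $s$ triples lead to them. The faces of $R$ subdivide $\sigma'$, and at least $s$ faces of dimension $j$ meet the convex set $\sigma'[Q]$. This set stays connected when the faces of dimension less than $j-1$ are removed, and each face of dimension $j-1$ borders at most two faces of dimension $j$ in $\sigma'$. So at least $s-1$ faces $\tau$ of dimension $j-1$ meet $\sigma'[Q]$.

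The additional tie on such a face $\tau$ lies in the tree $c$, so $U(\tau)=U(\sigma')\cup\{c\}$. It follows that $\tau[Q]=\tau\cap\sigma'[Q]\ne\varnothing$, and $(\tau,Q)$ is counted by $X_{j-1}(R)$. Finally, $(\tau,Q)$ arises at most $D$ times, since $c\in U(\tau)$ and since $\tau$ and $c$ determine $\sigma'$. Summing $s=1+(s-1)$ gives~\eqref{e-rec}.

\emph{Step 3: solving the recurrence.}
Let $y_j(M)$ be the maximum of $Y_j(R)/\binom MD$ over all such forests of $M$ trees. Every vertex $v$ of $R$ is a vertex of any subforest of $D$ trees containing $U(v)$, so $y_0(M)\le V_h$. Moreover $y_j(D)\le6^DV_h$. Since $(M-D)\binom MD=M\binom{M-1}D$, Steps 1 and 2 give
\[
y_j(M)\le y_j(M-1)+\frac{C}{M-D}\,y_{j-1}(M).
\]
By induction on $j$, we get $y_j(M)\le C(1+\log M)^jV_h$. Using Step 1 again,
\begin{equation}\label{e-marked}
\sum_{j=0}^DX_j(R)\le CM^D(1+\log M)^DV_h .
\end{equation}

\emph{Step 4: adding a level.}
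Take a nonempty generic forest of at most $D$ trees of height $h+1$. Let $R$ consist of the subtrees rooted at the children of its roots, so that $D\le|R|\le D\rho$. Give each child of a root $g$ the colour $(g,\iota)$, with $\iota$ drawn uniformly and independently in $\{0,\dots,D\}$. The operation of this colour is that of $g$.

Let $v$ be a vertex of the taller forest, and let $W$ be the set of children of the roots that are active at $v$. Each root has at most $D+1$ children in $W$, and $|W|\le2D$. So the elements of $W$ receive distinct colours with probability at least $(D+1)^{-2D}$. Suppose that they do. Let $\sigma$ be the face of $R$ containing $v$, and put $Q=W\setminus U(\sigma)$. Then $v\in\sigma[Q]$, so $(\sigma,Q)$ is a marked face.

The pair $(\sigma,Q)$ leaves at most $2^D$ possibilities for $W$, and $(\sigma,W)$ determines the type of $v$. Hence the number of vertices is at most $2^D(D+1)^{2D}$ times the expected number of marked faces. We conclude by~\eqref{e-marked}.
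\end{proof}

\section{Algorithmic issues}\label{s-algo}

\subsection{Comparing two min-max formulas}

Walking from vertex to vertex and scanning all the constraints at each step would lose the factor that Theorem~\ref{t-count} has gained. We avoid these scans by a sweep, in the spirit of Seidel's convex hull algorithm~\cite{Sei}.

\begin{proposition}\label{p-sweep}
Fix $D\ge1$, $\eps>0$ and a large enough $\rho$. Given a generic forest of two trees with $M=\rho^h$ leaves each, one can list its vertices, with the values of the two roots at each of them, in $O(M^{D+\eps})$ operations.
\end{proposition}

\begin{proof}
Choose $\rho$ so that Theorem~\ref{t-count} holds with $\eps/2$ in dimensions $1,\dots,D$.

If $D=1$, compute for each node the sorted list of the vertices of its subtree, with the leaf that gives its value on each edge. The list of a node is obtained by merging the lists of its children and comparing $\rho$ affine functions on each interval. The total cost is $O(\sum_{j\le h}\rho^{h-j}V_j)=O(M^{1+\eps})$. Assume from now on that $D\ge2$.

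\emph{Representation of faces.}
We represent a type by its facets and by one record for each inner node. The record of $g$ consists of $g$, the set of its active children, and pointers to the records of its children. Records are kept in a balanced search tree and are never duplicated, so the facets and the two pointers to the root records give a unique name to a face. With each record we store the leaf $\lambda(g)$, the first active child being the chosen one, and the list of the at most $D$ tied nodes in the subtree.

Adding a node to a type, or removing one, requires new records only for its ancestors. The constraint of a node is found by descending from a root. Hence, in $(\log M)^{O(1)}$ operations, we can compute the equations of a face, the functions of the two roots on it, the names of the faces whose closure contains it, and the directions of the edges at a vertex.

\emph{Boundary vertices.}
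By Theorem~\ref{t-count} applied to the facets of $\Delta$, there are $O(M^{D-1+\eps/2})$ vertices on $\partial\Delta$. Since $D\ge2$, the vertices and edges in $\partial\Delta$ form a connected graph. We explore it from a corner of $\Delta$, finding the second endpoint of each edge by scanning all its constraints. This costs $O(M^{D+\eps})$ operations.

\emph{The sweep.}
Let $\alpha$ be an edge and $c\notin\omega(\alpha)$ a non-root node. The constraint of $c$ is strict on $\alpha$. If it becomes tight at a point above $\alpha$ on the line spanned by $\alpha$, we call this point the \emph{candidate} $(\alpha,c)$. It is never lower than the upper endpoint of $\alpha$, and it equals this endpoint exactly when the latter has type $\omega(\alpha)\cup\{c\}$.

We process all the vertices in increasing order. An edge is \emph{current} if exactly one of its endpoints has been processed. A two-dimensional face is a convex polygon, so it has at most two current edges, which we store under its name. We maintain a priority queue holding the unprocessed boundary vertices and the following candidates, when they exist:
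\begin{itemize}
\item[(a)] $(\alpha,c)$, where $\alpha$ is current and the parent of $c$ is a node tied on $\alpha$ or an ancestor of such a node;
\item[(b)] $(\alpha,c)$, where $\alpha$ and $\alpha'$ are the two current edges of a two-dimensional face $\tau$, in either order, and $\omega(\alpha')=\omega(\tau)\cup\{c\}$.
\end{itemize}
Processing a vertex changes the status of $O(1)$ edges, and causes $O(h)$ updates of the queue. The required bound follows, provided that the lowest entry of the queue is always the lowest unprocessed vertex $v$. No entry is lower than $v$, so it suffices to show that $v$ is in the queue. We may assume that $v$ is interior to $\Delta$.

There are points lower than $v$ arbitrarily close to it, so $v$ is a vertex, but not the lowest one, of the closure of some face. Hence $v$ is the upper endpoint of an edge $\alpha$, which is current. Write $\omega(v)=\omega(\alpha)\cup\{c\}$, and let $g$ be the parent of $c$. If rule (a) applies to $(\alpha,c)$, we are done.

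Otherwise, at $v$, the node $g$ has exactly two active children $c$ and $c_0$, and no proper descendant of $g$ is tied. Near $v$, the functions $u_c$ and $u_{c_0}$ are then affine, and both children are active on a hyperplane through $v$. Since $D\ge2$, this hyperplane contains points lower than $v$ arbitrarily close to it. Arguing as before, we find an edge $\alpha'$ with upper endpoint $v$ on which both $c$ and $c_0$ are active.

Thus $\omega(\alpha')=\omega(v)\setminus\{c'\}$, where $c'$ is not a child of $g$. The set $\omega(v)\setminus\{c,c'\}$ is admissible, so it is the type of a two-dimensional face $\tau$. The current edges of $\tau$ are $\alpha$ and $\alpha'$, and $\omega(\alpha')=\omega(\tau)\cup\{c\}$. So $v$ is in the queue by rule (b).
\end{proof}

A \emph{min-max formula} is built from affine functions, its leaves, by minima and maxima of any number of arguments.

\begin{corollary}\label{c-formulas}
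Fix $D\ge1$, a depth $r$ and $\eps>0$. Let $u^-$ and $u^+$ be min-max formulas on $\R^D$ of depth at most $r$, with $M$ leaves in total. Suppose that their coefficients, and those of the simplex $\Delta$, are rationals of length at most $L'$. One can decide in time $(L')^{O(1)}M^{D+\eps}$ whether $u^-(y)\le u^+(y)$ for some $y\in\Delta$.
\end{corollary}

\begin{proof}
We first show, by induction on $r$, that a formula of depth $r$ with $M$ leaves agrees on $\Delta$ with a tree having at most $\rho^rM$ leaves. Convert the arguments of the outer operation into trees with $\rho^{h_1}\ge\rho^{h_2}\ge\cdots$ leaves. Let $h$ be the least integer with $\rho^h\ge\sum_j\rho^{h_j}$. Placed side by side in this order, these trees are subtrees of the complete tree of height $h$. Give the remaining inner nodes the outer operation, and give the remaining leaves a constant large or small enough to have no effect on $\Delta$.

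To obtain genericity we use a symbolic perturbation, as in~\cite{EM}. Number the leaves of the two trees $p=1,2,\dots$. Add $\eta^p$ to $f_p$ if $p$ belongs to $u^+$, and subtract it if $p$ belongs to $u^-$. For small $\eta>0$, a positive answer is preserved by monotonicity, and a negative one by compactness.

The perturbed forest is generic for small $\eta$. Indeed, consider a dependence among the linear parts of the equations of an acyclic graph and of some facets. If it involves only facets, it involves all $D+1$ of them, and these have no common point. Otherwise, the edges involved form a graph with a vertex $p$ of degree one. The same combination of the constant terms is then a polynomial in $\eta$ in which $\eta^p$ has a nonzero coefficient, so the equations have no common solution.

The difference $u^+-u^-$ is affine on each face, so its maximum is attained at a vertex, and Proposition~\ref{p-sweep} applies. Only constant terms were perturbed. Hence every number that the algorithm examines is a polynomial in $\eta$ with $O(1)$ terms, whose coefficients have length $O(L')$. Its sign is that of its term of lowest degree.
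\end{proof}

\subsection{Two-player games}

\begin{theorem}\label{t-two}
For $k\le3$, Problem \Order\ can be solved in time $(nL)^{O(1)}N$. For fixed $k\ge4$ and $\eps>0$, it can be solved in time $(nL)^{O(1)}N^{k-3+\eps}$.
\end{theorem}

\begin{proof}
For $k\le2$, one evaluation of $F$ suffices. Let $k\ge3$, take $\delta,\kappa$ from Lemma~\ref{l-gap}, and write $z=t_2$ and $y=(t_3,\dots,t_{k-1})$. Put $s_i=-1$ for $i\in I_2$ and $s_i=1$ otherwise. By~\eqref{e-phi}, the coefficient of $z$ in $\phi_i^{ab}$ is zero or has the sign of $s_i$. So the functions
\[
\tilde\phi_i^{ab}=\phi_i^{ab}+s_i\kappa z/2,\qquad \tilde\phi_i=\phi_i+s_i\kappa z/2
\]
are strictly increasing in $z$ if $s_i=1$, and strictly decreasing if $s_i=-1$. We have $|\tilde\phi_i-\phi_i|\le\kappa/2$ on $\Delta_\delta$. By Lemma~\ref{l-gap}, the answer is therefore positive if and only if
\begin{equation}\label{e-relax}
\max_i|\tilde\phi_i(t)|\le\kappa/2\qquad\text{for some }t\in\Delta_\delta .
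\end{equation}

Let $z_i^{ab}(y,\theta)$ be the solution $z$ of $\tilde\phi_i^{ab}=\theta$. It is affine in $y$. The solution of $\tilde\phi_i=\theta$ is
\[
z_i(y,\theta)=
\begin{cases}
\max_a\min_b z_i^{ab}(y,\theta)&\text{if }s_i=1,\\
\min_a\max_b z_i^{ab}(y,\theta)&\text{if }s_i=-1.
\end{cases}
\]
Thus $|\tilde\phi_i|\le\kappa/2$ is equivalent to $z_i(y,-s_i\kappa/2)\le z\le z_i(y,s_i\kappa/2)$. Define
\[
u^-(y)=\max\Big(\delta,\ \max_iz_i(y,-s_i\kappa/2)\Big),\quad
u^+(y)=\min\Big(t_3-\delta,\ \min_iz_i(y,s_i\kappa/2)\Big).
\]
Then~\eqref{e-relax} holds if and only if $u^-\le u^+$ at some point of the simplex
\[
\Delta=\{y\mid t_3\ge2\delta,\ \ t_{j+1}-t_j\ge\delta\text{ for }3\le j<k\}.
\]
For $k=3$, the quantities $u^\pm$ are numbers, computed in $O(N)$ operations. For $k\ge4$, they are formulas of depth three with $N+1$ leaves each, and Corollary~\ref{c-formulas} applies with $D=k-3$.
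\end{proof}

\subsection{One-player games}

With one player, the solutions lie in a single convex polytope, and Clarkson's divide-and-conquer scheme~\cite{Cla} can be used. Say that an affine function \emph{crosses} a relatively open simplex if it takes both signs there. Otherwise it is positive, negative or zero throughout. We need two standard facts, in fixed dimension $d\ge2$; the constant $C$ depends only on $d$.
\begin{itemize}
\item[-] A polytope with at most $m$ facets has a triangulation without new vertices, its bottom-vertex triangulation, with at most $Cm^{\lfloor d/2\rfloor}$ simplices of all dimensions~\cite{Cla}.
\item[-] Fix $r\ge2$. Among $M$ affine functions, one can select at most $Cr\log r$ so that a simplex crossed by none of the selected functions is crossed by at most $M/r$ functions in all. This is done deterministically in $O(M)$ steps, using only the sign patterns of subfamilies of bounded size~\cite{Mat}.
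\end{itemize}

\begin{theorem}\label{t-one}
For fixed $k\ge4$ and $\eps>0$, Problem \Order\ can be solved for one-player games in time $(nL)^{O(1)}N^{\lfloor k/2\rfloor-1+\eps}$.
\end{theorem}

\begin{proof}
Put $d=k-2$ and $e=\lfloor d/2\rfloor\ge1$, and omit the index $a$. We seek a point of the open simplex $0<t_2<\dots<t_{k-1}<1$ at which all the $\phi_i^b$ are nonpositive and, for each $i$, one of them vanishes.

A recursive call receives a relatively open simplex $\Sigma$ and the list of the functions $\phi_i^b$ that cross it. It also receives the set of states $i$ for which some $\phi_i^b$ vanishes identically on $\Sigma$. Simplices on which some function is positive throughout are discarded. If the list is empty, the call accepts exactly when this set of states is $S$.

Otherwise, select functions from the list as above, and triangulate the part of $\overline\Sigma$ where the selected functions are nonpositive. Then recurse on those relatively open simplices of the triangulation that lie in $\Sigma$. They cover all the solutions in $\Sigma$. None of them is crossed by a selected function, so the list shrinks by a factor $r$. The new data are obtained by scanning the old list.

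The recursion has depth at most $1+\log_rN$, and each call makes at most $C'(r\log r)^e$ further calls, with $C'$ independent of $r$. For large $r$, the number of operations is thus $O(nN^{e+\eps/2})$. At each level, the length of the coordinates of the vertices is multiplied by at most a constant $C''$ depending only on $d$. All lengths are therefore $O(nLN^{\log_rC''})$, and for large $r$ the cost of an operation is $(nL)^{O(1)}N^{\eps/2}$.
\end{proof}

\section{The cost of checking ergodicity}\label{s-erg}

We first observe that the base $2$ can be lowered when the number of actions is bounded, by the branching rule of Monien and Speckenmeyer~\cite{MS}.

\begin{proposition}\label{p-branch}
Let $\gamma_m<2$ be the positive root of $\gamma^m=\gamma^{m-1}+\dots+1$. If $|A_i|\le m$ for all $i$, ergodicity can be decided in time $\gamma_m^n(NL)^{O(1)}$.
\end{proposition}

\begin{proof}
Let $\Sigma_i^a$ be the union of the supports of the $P_i^{ab}$, for $b\in B_i$. Let $\mathcal F^-$ be the family of sets $I\subset S$ such that each $i\in I$ has an action $a$ with $\Sigma_i^a\subset I$. By~\cite[Th.~4.4, Lemma~5.1, Prop.~6.1]{AGH}, there is an inclusion-reversing map $\Phi$ from $\mathcal F^-$ to subsets of $S$, computable in polynomial time, such that the game is not ergodic if and only if $\Phi(I)\ne\varnothing$ for some nonempty $I\in\mathcal F^-$. So it suffices to list a subfamily of $\mathcal F^-$ that includes all its minimal nonempty members.

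We recurse on pairs $(X,Z)$ of disjoint sets, starting from the pairs $(\{i\},\varnothing)$. If $X\in\mathcal F^-$, output $X$. Otherwise, take $i\in X$ such that no $\Sigma_i^a$ is contained in $X$. For each $a$ with $\Sigma_i^a\cap Z=\varnothing$, choose a state of $\Sigma_i^a\setminus X$. If $j_1,\dots,j_r$ are the distinct states chosen, recurse on $(X\cup\{j_s\},Z\cup\{j_1,\dots,j_{s-1}\})$ for each $s\le r$.

A set $I\in\mathcal F^-$ that contains $X$ and avoids $Z$ has the same property in one of the branches. Hence every minimal nonempty member is output. There are at most $m$ branches, and branch $s$ decides $s$ new states, so each recursion has $O(\gamma_m^n)$ leaves.
\end{proof}

The numbers $\gamma_m$ tend to $2$, and the next result shows that this is unavoidable under SETH. The encoding by balanced words in its proof is a known device; see~\cite{CDL}.

\begin{theorem}\label{t-erg}
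The following assertions are equivalent:
\begin{enumerate}
\item SETH fails;
\item there is $\eps>0$ such that, for every $m$, the ergodicity of deterministic games with $|A_i|,|B_i|\le m$ can be decided in time $O(2^{(1-\eps)n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a deterministic game, $F$ commutes with every nondecreasing function applied entrywise. So it has a nonconstant fixed point if and only if it has one in $\{0,1\}^n$.

(i)$\Rightarrow$(ii). Each equation $w_i=F_i(w)$ involves at most $m^2+1$ Boolean variables. Trying all the pairs of conditions $w_i=0$, $w_j=1$ reduces the problem to $n^2$ instances of $(m^2+1)$-CNF satisfiability in $n$ variables.

(ii)$\Rightarrow$(i). Suppose that $\eps<1$, put $\theta=\eps/10$ and fix a width $d$. Consider first a $d$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Choose positive integers $b,s$ with $\binom{2s}s\ge2^b$ and $2s\le(1+\theta)b$. Call a word of $\{0,1\}^{2s}$ \emph{balanced} if it has exactly $s$ ones, and fix a surjection from balanced words onto $\{0,1\}^b$. Split the variables into groups of size at most $b$, and let $x$ consist of one word for each group. We define two kinds of monotone Boolean functions of $x$.
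\begin{itemize}
\item[-] \emph{Lower tests.} There is one for each group, stating that its word has at least $s$ ones. There is one for each clause, stating that, on the groups that the clause involves, $x$ dominates entrywise some balanced words whose decoding satisfies the clause.
\item[-] \emph{Upper tests.} There is one for each group, stating that its word has more than $s$ ones.
\end{itemize}
Each test depends on $O(1)$ coordinates, is false at the zero vector and is true at the all-one vector. The lower tests all hold and the upper tests all fail if and only if the words are balanced and encode a satisfying assignment.

Let $r=\lceil\theta\nu\rceil$. Distribute the $O(\nu)$ lower tests among $r$ conjunctions $\alpha_1,\dots,\alpha_r$, and the upper tests among $r$ disjunctions $\beta_1,\dots,\beta_r$, each with $O(1)$ tests. Repeat tests if necessary, so that none of these is empty. With new coordinates $u_j,v_j$, indexed modulo $r$, define
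\begin{align*}
F_{x_i}&=(x_i\wedge u_1)\vee v_1,\\
F_{u_j}&=(u_{j+1}\wedge\alpha_j(x))\vee v_1,\\
F_{v_j}&=(v_{j+1}\vee\beta_j(x))\wedge u_1 .
\end{align*}
Each coordinate is a nonconstant monotone function of $O(1)$ variables. Written in conjunctive normal form, with repetitions to give all clauses the same length, $F$ is the operator of a deterministic game. This game has $n\le(1+3\theta)\nu+O(1)$ states, and its number of actions per state is bounded in terms of $d$ and $\theta$.

Consider a Boolean fixed point. If $v_1=1$, then $x$ and $u$ are identically one, and then so is $v$. If $u_1=0$, then $v$, $x$ and $u$ are successively seen to vanish. In the remaining case $u_1=1$ and $v_1=0$, and the equations reduce to
\[
u_j=u_{j+1}\wedge\alpha_j(x),\qquad v_j=v_{j+1}\vee\beta_j(x).
\]
Going around the two cycles, we see that they hold exactly when $u_j=\alpha_j(x)=1$ and $v_j=\beta_j(x)=0$ for all $j$. So the game is ergodic if and only if the formula is unsatisfiable.

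By Theorem~\ref{t-sparse} and (ii), the satisfiability of an arbitrary $d$-CNF formula can now be decided in time
\[
\nu^{O(1)}\,2^{\theta\nu}\,2^{(1-\eps)(1+3\theta)\nu}=O(2^{(1-\eps/2)\nu}).
\]
Since $d$ is arbitrary, SETH fails.
\end{proof}

\section{Example}\label{s-ex}

Five states suffice to show the mechanism of Section~\ref{s-lower}. Take absorbing states $\bot,o,\top$ and two further states, with
\begin{align*}
F_1(w)&=\tfrac1{16}\max(8w_\bot+8w_\top,\ 3w_\bot+8w_o+5w_\top),\\
F_2(w)&=\tfrac1{16}(5w_\bot+4w_o+7w_\top).
\end{align*}
Prescribe $w_\bot<w_o<w_1=w_2<w_\top$, and normalize $w_\bot=0$, $w_\top=1$. The tie reads $\max(8,5+8w_o)=7+4w_o$. There are exactly two solutions,
\[
(w_o,w_1)=(1/4,1/2)\qquad\text{and}\qquad(w_o,w_1)=(1/2,9/16),
\]
and both satisfy the strict inequalities. So a single tie imposes a binary choice, even with one player.

If the coefficients $(5,4,7)$ of $F_2$ are replaced by $(6,4,6)$, the tie becomes $\max(8,5+8w_o)=6+4w_o$. It has no solution, because the left-hand side is at least $13/2+4w_o$. The supports have not changed. So the hypergraphs of~\cite{AGH}, which decide ergodicity and the possible argmin and argmax, cannot decide Problem \Order.

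\section{Summary and discussion of the main results}

Theorems~\ref{t-lower}, \ref{t-np}, \ref{t-two}, \ref{t-one} and~\ref{t-erg}, with Proposition~\ref{p-branch}, give the following statement.

\begin{theorem}\label{t-main}
Consider zero-sum stochastic games with perfect information, with $n$ states, $N$ state-action triples and rational probabilities of length at most $L$. Fix $\eps>0$.
\begin{enumerate}
\item For $k\le3$, Problem \Order\ can be solved in time $(nL)^{O(1)}N$.
\item Fix $k\ge4$. Let $e=k-3$ for two-player games and $e=\lfloor k/2\rfloor-1$ for one-player games. Problem \Order\ can be solved in time $(nL)^{O(1)}N^{e+\eps}$. Under SETH, it cannot be solved in time $(nL)^{O(1)}N^{e-\eps}$.
\item When $k$ is part of the input, Problem \Order\ is NP-complete, even for total orders and one-player games with at most two actions per state.
\item Ergodicity can be decided in time $\gamma_m^n(NL)^{O(1)}$, with $\gamma_m<2$, if \MIN\ has at most $m$ actions per state. Under SETH, there is $m$, depending on $\eps$, such that it cannot be decided in time $O(2^{(1-\eps)n})$ for deterministic games with at most $m$ actions per player and per state.
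\end{enumerate}
\end{theorem}

The question of~\cite{AGH} thus has a positive answer for each fixed $k$, and a negative one for unbounded $k$ unless $\mathrm P=\mathrm{NP}$. Under SETH, each further block costs a factor $N$ with two players, whereas with one player this factor is paid only for every second block. The algorithms are unconditional. We do not know whether the factor $N^\eps$ in (ii) can be replaced by a power of $\log N$ for two players, nor what the best base is in (iv) for a given $m\ge2$.

\begin{thebibliography}{99}

\bibitem{AGH} M.~Akian, S.~Gaubert and A.~Hochart, Ergodicity conditions for zero-sum games, \emph{Discrete Contin. Dyn. Syst.} 35 (2015); arXiv:1405.4658.

\bibitem{AGH2} M.~Akian, S.~Gaubert and A.~Hochart, A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors, \emph{Discrete Contin. Dyn. Syst.} 40 (2020); arXiv:1812.09871.

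\bibitem{AGV} M.~Akian, S.~Gaubert and S.~Vannucci, Ambitropical geometry, hyperconvexity and zero-sum games, arXiv:2108.07748.

\bibitem{AS} B.~Aronov and M.~Sharir, Castles in the air revisited, \emph{Discrete Comput. Geom.} 12 (1994).

\bibitem{Cla} K.~L. Clarkson, A randomized algorithm for closest-point queries, \emph{SIAM J. Comput.} 17 (1988).

\bibitem{CDL} M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh and M.~Wahlstr\"om, On problems as hard as CNF-SAT, \emph{ACM Trans. Algorithms} 12 (2016).

\bibitem{Ede} H.~Edelsbrunner, The upper envelope of piecewise linear functions: tight bounds on the number of faces, \emph{Discrete Comput. Geom.} 4 (1989).

\bibitem{EM} H.~Edelsbrunner and E.~P. M\"ucke, Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms, \emph{ACM Trans. Graph.} 9 (1990).

\bibitem{ESS} H.~Edelsbrunner, R.~Seidel and M.~Sharir, On the zone theorem for hyperplane arrangements, \emph{SIAM J. Comput.} 22 (1993).

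\bibitem{GL} V.~A. Gurvich and V.~N. Lebedev, A criterion and verification of the ergodicity of cyclic game forms, \emph{Russian Math. Surveys} 44 (1989).

\bibitem{IP} R.~Impagliazzo and R.~Paturi, On the complexity of $k$-SAT, \emph{J. Comput. System Sci.} 62 (2001).

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001).

\bibitem{KW} V.~Koltun and C.~Wenk, Matching polyhedral terrains using overlays of envelopes, \emph{Algorithmica} 41 (2005).

\bibitem{LP} S.~Le Roux and G.~A. P\'erez, The complexity of graph-based reductions for reachability in Markov decision processes, arXiv:1710.07903.

\bibitem{LW} B.~Lemmens and L.~White, On the complexity of detecting positive eigenvectors of nonlinear cone maps, arXiv:1811.08658.

\bibitem{Mat} J.~Matou\v{s}ek, Approximations and optimal geometric divide-and-conquer, \emph{J. Comput. System Sci.} 50 (1995).

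\bibitem{MS} B.~Monien and E.~Speckenmeyer, Solving satisfiability in less than $2^n$ steps, \emph{Discrete Appl. Math.} 10 (1985).

\bibitem{MRZ} G.~Mont\'ufar, Y.~Ren and L.~Zhang, Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums, arXiv:2104.08135.

\bibitem{PS} J.~Pach and M.~Sharir, The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: combinatorial analysis, \emph{Discrete Comput. Geom.} 4 (1989).

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams, On the possibility of faster SAT algorithms, \emph{Proc. SODA}, 2010.

\bibitem{Sei} R.~Seidel, Constructing higher-dimensional convex hulls at logarithmic cost per face, \emph{Proc. STOC}, 1986.

\bibitem{YZ} K.~Yang and Q.~Zhao, The balance problem of min-max systems is co-NP hard, \emph{Systems Control Lett.} 53 (2004).

\end{thebibliography}

\end{document}
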